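# A Characterization of Universal Online Consistency for the Nearest Neighbor Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner in the realizable online setting predicts the labels of a stream of instances and is told each label afterwards. Dasgupta and So (2024) showed that the nearest neighbor rule learns every measurable label function from every uniformly dominated process, provided that the metric is doubling and the reference measure is upper doubling. We determine exactly which separable metric measure spaces have this property. They are the spaces that are *hub-free* and *cohesive*, two conditions on balls of fixed mass. In particular, the rule is consistent for every finite reference measure on every finite-dimensional normed space, and for every pointwise doubling measure on any separable metric space. When ties are broken at random, a complete separable metric space has the property for all reference measures if and only if it is σ-finite dimensional in the sense of Nagata.

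## 1 Introduction

Online classification proceeds in rounds. In round $n=1,2,\dots$:

- an instance $X_n$ arrives,
- the learner guesses its label,
- the true label $\eta(X_n)$ is announced.

The instances lie in a separable metric space $(\mathcal X,\rho)$ with a finite Borel reference measure $\nu$, which we normalize to have mass one. The label function $\eta$ is Borel and takes values in a countable set. The *nearest neighbor rule* (Fix and Hodges, 1951) selects an index $J_n<n$ minimizing $\rho(X_n,X_{J_n})$ and predicts the label of $\tilde X_n=X_{J_n}$. It is **online consistent** for the process $\mathbb X=(X_n)_n$ and the function $\eta$ if
$$\lim_{N\to\infty}\frac1N\sum_{n=2}^N\mathbf 1\{\eta(X_n)\ne\eta(\tilde X_n)\}=0\qquad\text{a.s.}$$

Dasgupta and So (2024) proved consistency for all $\eta$ when $\mathbb X$ is *uniformly dominated* by $\nu$: whatever the past, the next instance is unlikely to fall in a set of small mass. They assume that the space is *upper doubling*. This means that, for a single exponent $d$, every ball is covered by $2^d$ balls of half its radius, and $\nu(B(x,r))\le Cr^d$ for all $x$ and $r$.

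This assumption ties the measure closely to the metric. On $\mathbb R^d$ it forces $\nu$ to have a bounded density, so it excludes even a mixture of a Gaussian and a distribution on a curve. Yet some assumption is needed, since the rule can fail on i.i.d. data in general metric spaces (Cesari and Colomboni, 2021; Pestov, 2026). In this paper, we replace upper doubling by a condition that is both necessary and sufficient.

### 1.1 Main results

We treat two conventions for ties side by side. With **arbitrary ties**, the convention of Dasgupta and So, every claim must hold for all choices of minimizing indices $J_n$. With **random ties**, $J_n$ is uniform over the minimizing indices, conditionally on $X_1,\dots,X_n$ and the earlier choices.

**An exact characterization.** Call the ball of mass $p$ around a point its $p$-neighborhood. Informally, a space is *hub-free* if far fewer than $1/p$ points can never meet the $p$-neighborhoods of a constant fraction of the space. It is *cohesive* if every set of constant mass occupies, on average, a constant fraction of the $p$-neighborhoods of its own points. Theorem 11 shows that, under either convention,
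$$\text{consistency for all }\eta\text{ and all uniformly dominated }\mathbb X\quad\Longleftrightarrow\quad\text{hub-free and cohesive.}$$
If either condition fails, the rule is already defeated by independent instances with binary labels.

**New spaces on which the rule is consistent.** Theorem 18 verifies both conditions in the following settings.

| Metric space | Reference measure | Ties |
|---|---|---|
| subset of a finite-dimensional normed space | any | arbitrary or random |
| any separable space | pointwise doubling | arbitrary or random |
| separable and σ-finite dimensional | any | random |

The second row contains every upper doubling space, so it includes the theorem of Dasgupta and So. Together with a theorem of Pestov (2026), the third row shows that if a complete separable metric space admits consistency for all i.i.d. processes, then it admits consistency for all uniformly dominated ones (Corollary 19).

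**Notation.** We write $B(x,r)$ and $\bar B(x,r)$ for open and closed balls. Let $\mathcal X_0=\{x:\nu(\{x\})=0\}$ be the set of non-atoms; its complement is countable. For events $E_n$, let
$$\operatorname{freq}(E_n)=\limsup_{N\to\infty}\frac1N\sum_{n\le N}\mathbf 1\{E_n\},$$
ignoring any finite number of initial rounds in which $E_n$ is undefined.

## 2 Non-convergence in well-behaved spaces

Two finite examples show how a single instance can cause many mistakes. Both use the shortest-path metric of a graph.

**Example 1 (A star).** Label the center of a star $1$ and its leaves $0$. Present the center, and then the leaves one at a time. The center is the unique nearest neighbor of each new leaf, so every prediction is wrong.

**Example 2 (A complete bipartite graph).** Give one right vertex the label $1$ and all other vertices the label $0$. Present that vertex, and then the left vertices one at a time. Again, every prediction is wrong.

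In the first example, the geometry singles out the influential point. In the second, all vertices look alike, and the adversary makes one influential by withholding its competitors. Neither strategy needs much precision after its first move, because it draws from a set containing at least half of the vertices. Repeating these patterns at smaller and smaller scales rules out two natural replacements for upper doubling.

**Proposition 3.** *For each property below, there is a compact metric measure space with that property on which the nearest neighbor rule fails to be online consistent for some binary label function and some uniformly dominated process, under either tie convention.*

1. *The metric is doubling.*
2. *For every $f\in L^1(\nu)$, almost every point is a Lebesgue point of $f$.*

## 3 Dominated processes and two geometric conditions

**Dominated processes.** An adversary draws $X_n$ from a distribution $\mu_n$ that depends measurably on $X_1,\dots,X_{n-1}$. The following notions are due to Dasgupta and So (2024).

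**Definition 4 (Domination).** A *rate* is a non-decreasing function $\varepsilon:[0,\infty)\to[0,\infty)$ with $\varepsilon(\delta)\to0$ as $\delta\to0$. The process $\mathbb X$ is *uniformly dominated* at rate $\varepsilon$ if, almost surely, $\mu_n(A)\le\varepsilon(\nu(A))$ for all $n$ and all Borel $A$. A process $(Z_n)_n$ is *ergodically dominated* if, for some rate $\varepsilon$, each Borel set $A$ satisfies $\operatorname{freq}(Z_n\in A)\le\varepsilon(\nu(A))$ almost surely.

We would get the same uniformly dominated processes by letting the exceptional event depend on $A$. Indeed, the bound then holds simultaneously on a countable generating algebra, and approximation in $\mu_n+\nu$ extends it to all Borel sets at rate $\varepsilon(2\delta)$.

A random set $A_n$ is *predictable* if $\mathbf 1\{x\in A_n\}$ is a Borel function of $(X_1,\dots,X_{n-1},x)$. The first part of the next lemma is also from Dasgupta and So.

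**Lemma 5.** *Let $\mathbb X$ be uniformly dominated at rate $\varepsilon$.*

1. *If the sets $A_n$ are predictable and, almost surely, $\nu(A_n)\le\delta$ for all large $n$, then $\operatorname{freq}(X_n\in A_n)\le\varepsilon(\delta)$ almost surely.*
2. *For distinct times $n_1,\dots,n_k$, the law of $(X_{n_1},\dots,X_{n_k})$ is absolutely continuous with respect to $\nu^k$.*

**Neighborhoods of fixed mass.** For $p\in(0,1)$, let
$$r_p(x)=\sup\{r\ge0:\nu(B(x,r))\le p\},\qquad B_p(x)=B(x,r_p(x)),\qquad \bar B_p(x)=\bar B(x,r_p(x)).$$
Then $\nu(B_p(x))\le p\le\nu(\bar B_p(x))$. The radius $r_p(x)$ is finite, and it is positive for $x\in\mathcal X_0$. As $p\downarrow0$, it decreases to zero at each point of the support of $\nu$, and hence almost everywhere. The two tie conventions differ only in how they count the boundary sphere.

**Definition 6 (Neighborhood weights).** Let $\lambda=\lambda_p(x)$ be the largest number in $[0,1]$ for which
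$$w_p^\circ(x,\cdot)=(1-\lambda)\mathbf 1_{B_p(x)}+\lambda\mathbf 1_{\bar B_p(x)}\qquad\text{satisfies}\qquad\int w_p^\circ(x,y)\,\nu(dy)=p.\tag{1}$$
For random ties, set $w_p=w_p^\circ$. For arbitrary ties, set $w_p(x,\cdot)=\mathbf 1_{\bar B_p(x)}$.

In both cases $w_p^\circ\le w_p\le1$, and the two definitions agree when spheres are null. The weights are jointly Borel, since $r_p$ is upper semicontinuous. They control which point the rule selects.

**Lemma 7 (Selection).** *Fix $x$, $p$ and a non-empty finite list of points, some of which are marked. For random ties, let $\phi$ be the fraction of the entries nearest to $x$ that are marked. For arbitrary ties, let $\phi$ be the indicator that some nearest entry is marked. Let $W$ and $U$ be the sums of $w_p(x,\cdot)$ over the marked and unmarked entries, and let $U^\circ$ be the sum of $w_p^\circ(x,\cdot)$ over the unmarked entries.*

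1. *If $W+U\ge1$, then $\phi\le\min\{1,W\}$.*
2. *If $U^\circ<\min\{1,W\}$, then $\phi\ge1/2$.*

**Hubs and cohesion.** For a tuple $a=(a_1,\dots,a_k)$ and a Borel set $S$, let
$$R_p(x;a)=\min\Big\{1,\sum_{i=1}^kw_p(x,a_i)\Big\}\qquad\text{and}\qquad\Gamma_p(S)=\int_S\int_Sw_p(x,y)\,\nu(dy)\,\nu(dx).$$

**Definition 8 (Hub-free).** The space is *hub-free* if for every $\alpha>0$ there is $\beta=\beta(\alpha)>0$ such that, whenever $kp\le\beta$,
$$\int_{\mathcal X_0}R_p(x;a)\,\nu(dx)\le\alpha\qquad\text{for }\nu^k\text{-almost every }a\in\mathcal X^k.$$

**Definition 9 (Cohesive).** The space is *cohesive* if for every $\alpha>0$ there is $c=c(\alpha)>0$ such that, for all $p\in(0,1)$ and all Borel $S\subset\mathcal X_0$ with $\nu(S)\ge\alpha$,
$$\Gamma_p(S)\ge cp.$$

These conditions exclude the patterns of Examples 1 and 2, respectively. Appendix A shows that, for random ties, neither implies the other. Cohesion is a restriction only at small masses:

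**Lemma 10 (Coarse scales).** *For all $\alpha,p_0\in(0,1)$ there is $c_0>0$ such that $\Gamma_p(S)\ge c_0$ whenever $p\ge p_0$, $S\subset\mathcal X_0$ and $\nu(S)\ge\alpha$.*

## 4 Universal consistency on hub-free, cohesive spaces

**Theorem 11 (Characterization of universal consistency).** *Let $\nu$ be a Borel probability measure on a separable metric space $(\mathcal X,\rho)$, and fix either tie convention. The following are equivalent.*

- **(a)** *The space is hub-free and cohesive.*
- **(b)** *For every uniformly dominated $\mathbb X$, the nearest neighbor process $(\tilde X_n)_n$ is ergodically dominated.*
- **(c)** *The nearest neighbor rule is online consistent for every uniformly dominated $\mathbb X$ and every measurable $\eta$.*
- **(d)** *It is online consistent for every uniformly dominated $\mathbb X$ with independent terms and every measurable binary $\eta$.*

The two main ingredients are proved in Sections 5 and 6.

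**Theorem 12 (Ergodic continuity).** *In a hub-free, cohesive space, the nearest neighbor process of a uniformly dominated process is ergodically dominated.*

**Theorem 13 (Non-convergence).** *Suppose that the space is not hub-free or not cohesive. Then the nearest neighbor rule fails to be online consistent for some uniformly dominated process with independent terms and some measurable binary $\eta$.*

*Proof of Theorem 11.* Theorem 12 gives (a)⇒(b), the implication (c)⇒(d) is immediate, and Theorem 13 gives (d)⇒(a). For (b)⇒(c), we follow the approximation strategy of Dasgupta and So, using regularity of $\nu$ in place of their differentiation theorem.

Fix $\delta>0$. A finite Borel measure on a metric space is inner regular with respect to closed sets. So there are closed sets $F_1,\dots,F_m$, contained in distinct label classes, with total mass greater than $1-\delta$. Remove from each $F_i$ the points at distance less than $r$ from another $F_j$. As the sets are closed and disjoint, the remaining mass still exceeds $1-\delta$ when $r>0$ is small. By separability, we can intersect what remains with a finite union of open balls of radius $r/2$ to obtain a set $F$ with $\nu(F)>1-\delta$.

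Suppose that round $n$ is a mistake and that $X_n,\tilde X_n\in F$. Then $\rho(X_n,\tilde X_n)\ge r$, so $X_n$ is the first instance to enter one of these finitely many balls. This happens only finitely often. Therefore
$$\operatorname{freq}\big(\eta(X_n)\ne\eta(\tilde X_n)\big)\le\operatorname{freq}(X_n\notin F)+\operatorname{freq}(\tilde X_n\notin F).$$
By Lemma 5 and (b), the right side is almost surely bounded by a quantity that vanishes with $\delta$. Let $\delta\downarrow0$ along a sequence. ∎

## 5 Long-term influence in the nearest neighbor process

As in Dasgupta and So, we deduce ergodic continuity from a bound on the influence of a sparse subsequence. Let $I_n\in\{0,1\}$ be a Borel function of $X_1,\dots,X_n$, and call the $n$th instance *marked* if $I_n=1$.

**Theorem 14 (Influence of marked instances).** *Let the space be hub-free and cohesive, and let $\mathbb X$ be uniformly dominated at rate $\varepsilon$. Suppose that $\operatorname{freq}(I_n=1)\le\gamma$ almost surely, where $\gamma>0$. Then for every $\delta\in(0,1)$,*
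$$\operatorname{freq}\big(X_n\in\mathcal X_0\text{ and }I_{J_n}=1\big)\le2\varepsilon(\delta)+\delta+\frac{24\,\gamma}{c(\delta)\,\beta(\delta^2)}\qquad\text{a.s.}$$

The proof examines the neighborhood of $X_n$ with mass about $M/n$, for a constant $M$. If $M$ is large, cohesion ensures that this neighborhood usually contains a past instance. If $\gamma M$ is small, the absence of hubs ensures that it rarely contains a marked one.

### 5.1 A bound on starved rounds

Fix $M>0$. Divide time into blocks $[2^j,2^{j+1})$, and discard the finitely many blocks with $2^j\le M$. For $n$ in block $j$, set $p_n=M2^{-j}$, so that $p_n\le2M/n$. The *starved region* consists of the points whose neighborhoods have not yet received a unit of weight:
$$V_n=\Big\{x\in\mathcal X_0:\sum_{t<n}w_{p_n}(x,X_t)<1\Big\}.$$
This region can stay large forever, since the adversary may ignore part of the space. Nevertheless, it cannot be visited often.

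**Proposition 15 (Starvation bound).** *Let the space be cohesive, and let $\mathbb X$ be uniformly dominated at rate $\varepsilon$. For every $\delta>0$,*
$$\operatorname{freq}(X_n\in V_n)\le\varepsilon(\delta)+\frac8{c(\delta)M}\qquad\text{a.s.}$$

*Proof.* Write $c=c(\delta)$. Define the *gain* of a point $y$ as the total weight that it would supply to the starved region, and let $L_n$ be the set of starved points with low gain:
$$g_n(y)=\int_{V_n}w_{p_n}(x,y)\,\nu(dx),\qquad L_n=\{y\in V_n:g_n(y)\le cp_n/2\}.$$

*Low gains.* Since $L_n\subset V_n$, Fubini's theorem gives
$$\Gamma_{p_n}(L_n)\le\int_{L_n}g_n(y)\,\nu(dy)\le cp_n/2.$$
Cohesion then forces $\nu(L_n)<\delta$. The sets $L_n$ are predictable, so $\operatorname{freq}(X_n\in L_n)\le\varepsilon(\delta)$ almost surely, by Lemma 5.

*High gains.* Consider block $j$, on which $p_n$ has the constant value $p=M2^{-j}$. Once a point $x$ has received total weight at least one, it stays out of $V_n$ for the rest of the block. Each instance supplies it with weight at most one. Hence
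$$\sum_{n\in\text{block }j}g_n(X_n)=\int\sum_{n\in\text{block }j}\mathbf 1\{x\in V_n\}\,w_p(x,X_n)\,\nu(dx)\le2.$$
So at most $4/(cp)=4\cdot2^j/(cM)$ rounds in this block have $X_n\in V_n\setminus L_n$. Summing over the blocks with $2^j\le N$, there are at most $8N/(cM)$ such rounds up to time $N$. ∎

### 5.2 From starvation to influence

*Proof of Theorem 14.* Let $\beta=\beta(\delta^2)$ and $M=\beta/(3\gamma)$. Let $a^{(n)}$ be the tuple of marked instances before time $n$, and let $k_n$ be its length. Define the predictable set
$$Q_n=\{x\in\mathcal X_0:R_{p_n}(x;a^{(n)})>\delta\}.$$
Almost surely, for all large $n$ we have $k_n\le3\gamma n/2$, and hence $k_np_n\le\beta$.

There are only countably many pairs $(k,p_n)$ and finite sets of times. So by the second part of Lemma 5, almost surely no tuple $a^{(n)}$ falls in the corresponding exceptional null set of Definition 8. It follows that $\int_{\mathcal X_0}R_{p_n}(x;a^{(n)})\,\nu(dx)\le\delta^2$ for all large $n$. By Markov's inequality, $\nu(Q_n)\le\delta$ for these $n$, and so $\operatorname{freq}(X_n\in Q_n)\le\varepsilon(\delta)$ almost surely.

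Let $\phi_n$ be the quantity in Lemma 7 for the query $X_n$ and the list $X_1,\dots,X_{n-1}$. If $X_n\in\mathcal X_0\setminus(V_n\cup Q_n)$, the first part of that lemma gives $\phi_n\le\delta$. Using Proposition 15,
$$\limsup_{N\to\infty}\frac1N\sum_{n=2}^N\mathbf 1\{X_n\in\mathcal X_0\}\,\phi_n\le\Big(\varepsilon(\delta)+\frac8{c(\delta)M}\Big)+\varepsilon(\delta)+\delta\qquad\text{a.s.}$$
For arbitrary ties, $I_{J_n}\le\phi_n$. For random ties, $\mathbf 1\{X_n\in\mathcal X_0\}(I_{J_n}-\phi_n)$ is a bounded martingale difference sequence, so its averages vanish almost surely. In both cases, substituting the value of $M$ gives the result. ∎

*Proof of Theorem 12.* First consider the rounds in which $X_n$ is an atom. For any $\delta'>0$, there is a finite set of atoms that omits at most $\delta'$ of the atomic mass. At every visit to one of these atoms after the first, $\tilde X_n=X_n$. Applying Lemma 5 to the other atoms and letting $\delta'\downarrow0$, we get
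$$\operatorname{freq}(X_n\notin\mathcal X_0\text{ and }\tilde X_n\ne X_n)=0\qquad\text{a.s.}$$

Now let $\nu(A)\le\delta_0$ with $\delta_0>0$, and mark the instances that lie in $A$. By Lemma 5, Theorem 14 applies with $\gamma=\varepsilon(\delta_0)+\delta_0$. Adding the atomic rounds,
$$\operatorname{freq}(\tilde X_n\in A)\le\gamma+2\varepsilon(\delta)+\delta+\frac{24\,\gamma}{c(\delta)\beta(\delta^2)}\qquad\text{a.s.}$$
The right side is arbitrarily small if we first choose $\delta$ small and then choose $\delta_0$ small. ∎

## 6 Necessity of the two conditions

If either condition fails, the space contains *traps*. A trap consists of a large region $S$ and a few small sets, whose points get into the neighborhoods of much of $S$ well before samples from $S$ do.

**Lemma 16 (Traps).** *Suppose that the space is not hub-free or not cohesive. There is $\alpha\in(0,1)$ such that, for every $\tau\in(0,1)$, there are $p\in(0,\tau]$, $k\ge1$ and Borel sets $S,A_1,\dots,A_k$ of positive mass with the following properties.*

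1. *$\sum_i\nu(A_i\cap\mathcal X_0)\le\tau$.*
2. *If $a_i\sim\nu(\cdot\mid A_i)$ independently, then with probability at least $1/2$ the set*
$$G(a)=\Big\{x\in S\cap\mathcal X_0:\ \sum_{i=1}^kw_p(x,a_i)\ge\alpha\ \text{ and }\ \int_Sw_p^\circ(x,y)\,\nu(dy)\le\frac\tau k\Big\}$$
*has mass at least $\alpha$. In particular, $\nu(S)\ge\alpha$.*

The sets $A_i$ may be extremely small. A uniformly dominated adversary can still aim at them, as long as the probability that it does so tends to zero over time.

*Proof of Theorem 13.* Let $\alpha$ be given by Lemma 16.

*The process.* We proceed in stages $j=1,2,\dots$ of deterministic lengths. Suppose that $T$ rounds precede stage $j$. Set
$$\theta=\frac1{T+2}\qquad\text{and}\qquad\tau=\frac{\alpha^2\,2^{-j}}{100\,(T+2)},$$
and take a trap $(p,k,S,A_1,\dots,A_k)$ for this $\tau$. The stage lasts $2m$ rounds, where $m=3k(T+2)$. Independently, each round is *ordinary* with probability $1-\theta$, and has *type $i$* with probability $\theta/k$ for each $i\le k$. An ordinary round draws its instance from $\nu(\cdot\mid S)$. A round of type $i$ *plants* an instance drawn from $\nu(\cdot\mid A_i)$. All draws are independent.

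Let $\theta_j$ and $b_j$ be the values of $\theta$ and $\min_i\nu(A_i)$ in stage $j$. The process is uniformly dominated with
$$\varepsilon(\delta)=\frac\delta\alpha+\sup_j\ \theta_j\min\Big\{1,\frac\delta{b_j}\Big\},$$
which is a rate because $\theta_j\to0$ and every $b_j$ is positive.

*The labels.* Let $Z$ be the union of the atoms and of the sets $A_i$ from all stages, and let $\eta=\mathbf 1_Z$. Every planted instance has label $1$. Summing $\tau$ over the stages gives $\nu(Z\cap\mathcal X_0)\le\alpha/2$. Under the convention of arbitrary ties, we break ties in favor of label $1$, and then by smallest index.

*The probability of a mistake.* We realize the process as follows. Every round $t$ has an independent draw $O_t$ from the distribution $\nu(\cdot\mid S)$ of its stage, which is used if the round is ordinary. For each stage and each $i$, the rounds of type $i$ use the successive terms of an independent i.i.d. sequence from $\nu(\cdot\mid A_i)$. Fix a stage, and let $a_i$ be the first term of its $i$th sequence.

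Let $n$ be a round in the second half of this stage. Consider the event
$$E_n=\big\{\nu(G(a))\ge\alpha,\ \text{round }n\text{ is ordinary, and }O_n\in G(a)\setminus Z\big\}.$$
Its probability is at least $\frac12\cdot\frac12\cdot\frac\alpha2=\frac\alpha8$. Condition on $a$, on the type of round $n$, and on $O_n=x$, and suppose that $E_n$ holds. These variables are independent of the earlier types and of $(O_t)_{t<n}$. Mark the planted instances among $X_1,\dots,X_{n-1}$, and let $W$ and $U^\circ$ be as in Lemma 7.

- Type $i$ is absent from the first half of the stage with probability $(1-\theta/k)^m\le e^{-3}$. By Markov's inequality, with probability at least $1-2e^{-3}>3/4$, the absent types account for at most half of $\sum_iw_p(x,a_i)$. In that case $W\ge\alpha/2$.
- We have $U^\circ\le\sum_{t<n}w_p^\circ(x,O_t)$, and each $O_t$ has density at most $1/\alpha$ with respect to $\nu$. Use (1) for the earlier stages and $x\in G(a)$ for the current one. The conditional expectation of $U^\circ$ is then at most
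$$T\cdot\frac p\alpha+2m\cdot\frac\tau{k\alpha}\le\frac{7(T+2)\tau}\alpha\le\frac\alpha8.$$
So $U^\circ<\alpha/2$ with probability at least $3/4$.

Both bounds hold with conditional probability at least $1/2$. When they do, the second part of Lemma 7 shows that the rule predicts $1$ with probability at least $1/2$, whereas $\eta(x)=0$. Round $n$ is therefore a mistake with probability at least $\alpha/32$.

The stage ends at time $T+2m\le3m$, so the expected mistake rate at that time is at least $\alpha/96$. This holds for every stage. By the reverse Fatou lemma,
$$\mathbb E\big[\operatorname{freq}\big(\eta(X_n)\ne\eta(\tilde X_n)\big)\big]\ge\alpha/96>0.\qquad∎$$

## 7 Spaces that satisfy the two conditions

We verify the conditions under two standard hypotheses. The first concerns the measure. The second concerns only the metric, and is due to Preiss (1983), building on work of Nagata.

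**Definition 17.** The measure $\nu$ is *pointwise doubling* if
$$\limsup_{r\downarrow0}\frac{\nu(B(x,2r))}{\nu(B(x,r))}<\infty\qquad\text{for }\nu\text{-almost every }x.$$
A set $Q\subset\mathcal X$ is *finite dimensional in $\mathcal X$*, with multiplicity $D$ and scale $s>0$, if every finite family of closed balls with centers in $Q$ and radii below $s$ has a subfamily that covers all the centers and covers no point of $\mathcal X$ more than $D$ times. The space is *σ-finite dimensional* if it is a countable union of such sets, whose multiplicities and scales may differ.

**Theorem 18.** *A separable metric measure space is hub-free and cohesive in each of the following cases.*

1. *The measure is pointwise doubling, under either tie convention. This includes all upper doubling spaces.*
2. *The space is σ-finite dimensional, the measure is arbitrary, and ties are random.*
3. *The space is a subset of a finite-dimensional normed space and the measure is arbitrary, under either tie convention.*

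*In each case, the nearest neighbor rule is therefore online consistent for every uniformly dominated process and every measurable label function.*

The second case cannot be enlarged among complete spaces. To see this, we use the following result of Pestov (2026, Theorem 1.3), which is needed nowhere else in the paper. *If a complete separable metric space is not σ-finite dimensional, then it carries a Borel probability measure and a measurable binary label function for which the expected error $e_n$ of the nearest neighbor rule, with $n$ i.i.d. samples and random ties, does not tend to zero.*

**Corollary 19 (Consistency for all reference measures).** *For a complete separable metric space with random ties, the following are equivalent.*

1. *The space is σ-finite dimensional.*
2. *The rule is online consistent for every measurable $\eta$ and every process that is uniformly dominated by some finite Borel measure.*
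3. *The rule is online consistent for every measurable $\eta$ and every i.i.d. process.*

*Proof.* Theorem 18 gives 1⇒2. An i.i.d. process is uniformly dominated by its marginal law, which gives 2⇒3.

For 3⇒1, fix a distribution and a label function, modified on a null set to be Borel. Draw a test point and $N$ samples, and break ties by independent uniform priorities. By symmetry, the selected sample has the wrong label and has index at most $n$ with probability $(n/N)e_N$. On this event it is also the sample selected from among the first $n$. Hence $e_n\ge(n/N)e_N$ for $n\le N$, and
$$e_N\le\frac2N\sum_{n=1}^Ne_n.$$
The right side vanishes by online consistency and bounded convergence. So $e_N\to0$ for every distribution and label function, and Pestov's theorem gives 1. ∎

## 8 Related work

**Nearest neighbors with i.i.d. data.** The classical theory goes back to Cover and Hart (1967) and Stone (1977). Its extension to metric spaces rests on differentiation of measures (Cérou and Guyader, 2006; Cesari and Colomboni, 2021) and on Nagata dimension (Preiss, 1983; Assouad and Quentin de Gromard, 2006; Collins, Kumari and Pestov, 2020; Pestov, 2026). Cesari and Colomboni show that almost-everywhere differentiation suffices for the i.i.d. error to vanish in the realizable case with random ties. By Proposition 3, it does not suffice for dominated processes. The first part of that proposition can also be deduced from Pestov's theorem, applied to a doubling space that is not σ-finite dimensional; we give a direct example.

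Balls of fixed mass are a standard tool; see Chaudhuri and Dasgupta (2014). Györfi, Pestov, Walk and Weiss (2026) give sufficient conditions for i.i.d. regression in terms of the mass of queries whose neighborhoods contain a given point. Hub-freeness belongs to this family of relaxations of Stone's condition. We borrow the word "hub" from Radovanović, Nanopoulos and Ivanović (2010).

**Nearest neighbors with dependent data.** Kulkarni and Posner (1995) study arbitrary sequences, and Blanchard (2022) shows that the rule can fail on $[0,1]$ for processes on which other learners succeed. Uniform domination generalizes the smoothed adversaries of Haghtalab, Roughgarden and Shetty (2020). Our conditions are sufficient for that smaller class, but we do not claim that they are necessary for it. Bhattacharjee, So and Dasgupta (2025) prove consistency of the $k_n$-nearest neighbor rule for uniformly dominated processes with noisy labels, a setting we do not treat.

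The closest work is Dasgupta and So (2024). We take from it the model and the route from long-term influence to ergodic continuity to consistency. Its influence bound relies on cover trees and packing numbers. Proposition 15 takes the place of these tools, and its division into low and high gains is in the spirit of the graph container argument of Kleitman and Winston (1982).

## A Proofs for Section 2

*Proof of Proposition 3.* By Theorem 13, it suffices to build spaces with the stated properties that fail one of the two conditions.

Let $(F_j,d_j)$, $j\ge1$, be finite metric spaces with at least two points each. Choose scales $s_j>0$ so that $s_{j+1}\operatorname{diam}F_{j+1}$ is at most half the least positive value of $s_jd_j$. On $\mathcal X=\prod_jF_j$, put $\rho(x,y)=s_jd_j(x_j,y_j)$, where $j$ is the first coordinate at which $x$ and $y$ differ. This is a compact metric space. Let $\nu$ be the product of the uniform measures, which has no atoms.

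Let $C_j(x)$ be the cylinder of points that agree with $x$ in the first $j$ coordinates, and let $q_j$ be its mass. Every ball of positive radius around $x$ has the form $\{y\in C_{j-1}(x):y_j\in B'\}$, for some $j$ and some ball $B'$ of $F_j$ around $x_j$. Below, $m=j+2$.

*Stars.* Let $F_j=\{0,1,\dots,m\}$, with $d_j(i,i')=\ell_i+\ell_{i'}$ for $i\ne i'$, where $\ell_0=0$ and the other $\ell_i$ are positive. Take $p=2q_j$ and $k=1/q_{j-1}$. Let $a$ contain one point from each level-$j$ cylinder whose $j$th coordinate is $0$. Such tuples form a set of positive measure.

Given $x$, let $a_i$ be the entry in $C_{j-1}(x)$. A ball around $x$ with radius slightly larger than $\rho(x,a_i)$ lies in $C_j(x)\cup C_j(a_i)$, so it has mass at most $p$. Thus $a_i\in B_p(x)$, and $R_p(x;a)=1$ for all $x$. Since $kp=2/(m+1)\to0$, the space is not hub-free under either convention.

Now take $\ell_i=2^{-i}$ for $i\ge1$. Replacing $\ell_i+\ell_{i'}$ by $\max\{\ell_i,\ell_{i'}\}$ gives an ultrametric $\rho'$ with $\rho'\le\rho\le2\rho'$. Every closed $\rho'$-ball of positive radius has the form $\{y\in C_{j-1}(x):y_j\in\{0,i,i+1,\dots,m\}\}$ for some $j$ and $1\le i\le m$. Separating the points with $y_j=i$ from the rest splits it into two sets of at most half its diameter. So $\rho'$ is doubling, and hence so is $\rho$. This proves the first part.

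*Bipartite graphs.* Let $F_j$ be the complete bipartite graph with $m$ vertices on each side. Each ball of $F_j$ is a single vertex or contains more than half of the vertices. So each ball around $x$ lies in a cylinder of at most twice its mass. For $f\in L^1(\nu)$, apply the martingale convergence theorem to $|f-t|$ for every rational $t$. It shows that, for almost every $x$, the averages of $|f-f(x)|$ over $C_j(x)$ tend to zero. The same then holds for shrinking balls, so almost every point is a Lebesgue point.

Let $S$ be the set of points whose $j$th coordinate is a left vertex, and let $p=q_{j-1}/4$. Then $r_p(x)=s_j$, and $S\cap\bar B_p(x)=C_j(x)$ for $x\in S$. Thus $\nu(S)=1/2$, while $\Gamma_p(S)\le q_j/2=p/m$. Letting $j\to\infty$, the space is not cohesive under either convention. This proves the second part. ∎

**Independence of the two conditions.** Let ties be random.

The bipartite space is hub-free. Given $a\in\mathcal X^k$ and $\alpha>0$, consider the maximal cylinders $C$ that contain more than $k\nu(C)/\alpha$ entries of $a$. They are disjoint, so their total mass is at most $\alpha$. For $x$ outside them, each ball $B$ around $x$ contains at most $2k\nu(B)/\alpha$ entries. By (1), $\int R_p(x;a)\,\nu(dx)\le\alpha+2kp/\alpha$.

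The star space with $\ell_i=1$ for all $i\ge1$ is cohesive. Here, each ball around $x$ contains a cylinder around $x$ with at least half its mass. Given $S$ with $\nu(S)\ge\alpha$, the maximal cylinders $C$ with $\nu(S\cap C)<\alpha\nu(C)/2$ cover a part of $S$ of mass at most $\alpha/2$. At every other point of $S$, each ball $B$ satisfies $\nu(S\cap B)\ge\alpha\nu(B)/4$. By (1), $\Gamma_p(S)\ge\alpha^2p/8$.

## B Proofs for Section 3

*Proof of Lemma 5.* The variables $\mathbf 1\{X_n\in A_n\}-\mu_n(A_n)$ are bounded martingale differences, so their averages vanish almost surely. Since $\mu_n(A_n)\le\varepsilon(\delta)$ for all large $n$, the first part follows.

For the second part, we show by induction that the law of $(X_1,\dots,X_n)$ is absolutely continuous with respect to $\nu^n$. Let $H\subset\mathcal X^n$ be a Borel null set. By Fubini's theorem and the inductive hypothesis, the section of $H$ at $(X_1,\dots,X_{n-1})$ is almost surely $\nu$-null. As $\varepsilon(0)=0$, it is also $\mu_n$-null. So $H$ has probability zero. Taking marginals gives the claim. ∎

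*Proof of Lemma 7.* For the first part, some entry has positive weight, so all nearest entries lie in $\bar B_p(x)$. If none of them is marked, then $\phi=0$. If a marked one has weight one, then $W\ge1\ge\phi$. In the remaining case, ties are random and $B_p(x)$ contains no entry. The nearest entries are then exactly those on the boundary sphere, and they all have the same positive weight. Thus $\phi=W/(W+U)\le\min\{1,W\}$.

For the second part, $U^\circ<1$ implies that $B_p(x)$ contains no unmarked entry, and $W>0$ implies that $\bar B_p(x)$ contains a marked one. So some nearest entry is marked, and $\phi=1$ unless ties are random and $B_p(x)$ contains no entry. In that case, $\phi=W/(W+U^\circ)\ge1/2$. ∎

*Proof of Lemma 10.* Recall that $r_{p_0}>0$ on $\mathcal X_0$. By separability, there are $r>0$ and disjoint Borel sets $U_1,\dots,U_m\subset\{r_{p_0}\ge r\}$, each of diameter less than $r$, that cover $\mathcal X_0$ up to mass $\alpha/2$. For $p\ge p_0$ we have $w_p=1$ on each $U_i\times U_i$. By Cauchy–Schwarz,
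$$\Gamma_p(S)\ge\sum_{i=1}^m\nu(S\cap U_i)^2\ge\frac{\alpha^2}{4m}.\qquad∎$$

## C Proofs for Section 6

*Proof of Lemma 16.* We first find $p\le\tau$, $k$, $S$ and a Borel set $H\subset\mathcal X^k$ of positive measure such that $\nu(G(a))\ge\alpha$ for all $a\in H$. We use the fact that if $0\le R\le1$ and $\int_{S'}R\,d\nu>2\alpha$, then $\nu(S'\cap\{R\ge\alpha\})\ge\alpha$.

*If the space is not hub-free,* choose $\alpha$ so that Definition 8 fails at level $2\alpha$. Given $\tau$, there are $k$ and $p$ with $kp\le\tau$ such that
$$H=\Big\{a:\int_{\mathcal X_0}R_p(x;a)\,\nu(dx)>2\alpha\Big\}$$
has positive measure. Take $S=\mathcal X$. By (1), $\int_Sw_p^\circ(x,y)\,\nu(dy)=p\le\tau/k$ for every $x$. So $\nu(G(a))\ge\alpha$ for $a\in H$.

*If the space is not cohesive,* choose $\alpha<1/8$ so that Definition 9 fails at level $8\alpha$. Given $\tau$, let $c_0$ be the constant of Lemma 10 for mass $8\alpha$ and $p_0=\tau$, and put $c=\min\{c_0,2\alpha\tau\}$. There are $p$ and $S\subset\mathcal X_0$ with $\nu(S)\ge8\alpha$ and $\Gamma_p(S)<cp$. By Lemma 10, $p<\tau$. Let $k=\lceil1/p\rceil$, so that $1\le kp\le2$, and let
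$$S'=\Big\{x\in S:\int_Sw_p^\circ(x,y)\,\nu(dy)\le\tau/k\Big\}.$$
Since $w_p^\circ\le w_p$, Markov's inequality gives $\nu(S\setminus S')\le cpk/\tau\le4\alpha$. Hence $\nu(S')\ge4\alpha$. For $a\sim\nu^k$ and any $x$,
$$\mathbb E\,R_p(x;a)\ge\mathbb E\Big[1-\prod_{i=1}^k\big(1-w_p(x,a_i)\big)\Big]\ge1-(1-p)^k>\frac12.$$
So $H=\{a:\int_{S'}R_p(x;a)\,\nu(dx)>2\alpha\}$ has positive measure, and again $\nu(G(a))\ge\alpha$ for $a\in H$.

*Choosing the sets $A_i$.* Approximate $H$ by a finite disjoint union $H'$ of Borel product sets, with $\nu^k(H\triangle H')\le\nu^k(H)/4$. Then $\nu^k(H\cap H')\ge\frac35\nu^k(H')>0$.

Every point has a ball $B$ around it with $\nu(B\cap\mathcal X_0)\le\tau/k$. By separability, $\mathcal X$ has a countable Borel partition whose parts satisfy the same bound. Use this partition in each coordinate to subdivide $H'$ into countably many product sets. One of them, $A_1\times\dots\times A_k$, has positive measure and has at least half of its measure in $H$. Both claims hold for this choice. ∎

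## D Proofs for Section 7

The three parts of Theorem 18 are proved in turn. By Lemma 10, cohesion only needs to be checked for small $p$. For hub-freeness, $kp\le\beta$ implies $p\le\beta$, so we may assume that $p$ is small there as well.

We also use the following observation. Let $K$ be a Borel set with $\nu(K)\ge1-\alpha$, and let $s>0$. Since $r_p\downarrow0$ almost everywhere, for all sufficiently small $p$,
$$K_p=\{x\in K\cap\mathcal X_0:r_p(x)<s\}\qquad\text{satisfies}\qquad\nu(\mathcal X_0\setminus K_p)\le2\alpha.\tag{2}$$

### D.1 Pointwise doubling measures

Fix $\alpha>0$. By iterating the doubling inequality, there are $D$ and $s$ such that
$$K=\big\{x:\nu(B(x,3r))\le D\,\nu(B(x,r/5))\text{ for all }r\in(0,s)\big\}$$
has mass at least $1-\alpha$. This set is Borel, since it suffices to test rational radii. Let $p$ be small enough for (2).

*Hub-freeness.* Fix a point $y$, and let $Z=\{x\in K_p:y\in\bar B_p(x)\}$. If $Z$ is non-empty, choose $z\in Z$ with $r_p(z)>\frac12\sup_Zr_p$. Every $x\in Z$ satisfies $\rho(x,z)\le r_p(x)+r_p(z)<3r_p(z)$. Hence $\nu(Z)\le D\,\nu(B_p(z))\le Dp$. Summing over the entries of a tuple,
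$$\int_{\mathcal X_0}R_p(x;a)\,\nu(dx)\le2\alpha+Dkp\qquad\text{for every }a\in\mathcal X^k.$$
This is at most $3\alpha$ when $kp$ is small.

*Cohesion.* Let $S\subset\mathcal X_0$ have mass at least $4\alpha$, and now let
$$Z=\{x\in S\cap K_p:\nu(S\cap B_p(x))<\alpha p/D\}.$$
We use the basic covering theorem (Heinonen, 2001, Theorem 1.2): any family of balls with bounded radii has a disjoint subfamily whose five-fold enlargements cover the union of the family. It gives points $x_i\in Z$ such that the balls $B(x_i,r_p(x_i)/5)$ are disjoint and the balls $B_p(x_i)$ cover $Z$. Each of the disjoint balls has mass at least $\nu(\bar B_p(x_i))/D\ge p/D$, so there are at most $D/p$ of them. Therefore $\nu(Z)\le\sum_i\nu(S\cap B_p(x_i))\le\alpha$.

The set $(S\cap K_p)\setminus Z$ thus has mass at least $\alpha$. Since $w_p(x,\cdot)=1$ on $B_p(x)$ under both conventions, $\Gamma_p(S)\ge\alpha^2p/D$.

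*Upper doubling implies pointwise doubling.* By separability, it is enough to work within one ball of radius one. Repeated use of the covering property gives nested Borel partitions of this ball, in which each level-$j$ cell lies in a ball of radius $2^{-j}$ and has at most $2^d$ children.

Fix $\theta>0$, and call a level-$j$ cell *light* if its mass is less than $\theta2^{-dj}$. The light cells with no light ancestor form an antichain in this tree. By Kraft's inequality, their values of $2^{-dj}$ sum to at most one, so their total mass is at most $\theta$.

If $x$ lies in no light cell, then $\nu(B(x,2^{1-j}))\ge\theta2^{-dj}$ for all $j\ge0$. Hence $\nu(B(x,r))\ge\theta(r/4)^d$ for $r\le2$. As $\nu(B(x,2r))\le C(2r)^d$, the doubling ratios at $x$ are at most $8^dC/\theta$ for these radii. Letting $\theta\downarrow0$ accounts for almost every $x$. ∎

### D.2 σ-finite dimensional spaces

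We need a form of the classical maximal inequality (compare Assouad and Quentin de Gromard, 2006), and include its proof.

**Lemma D.1.** *Let $Q$ be finite dimensional in $\mathcal X$ with multiplicity $D$ and scale $s$, and let $\mu,\mu'$ be finite Borel measures. There is a Borel set $Z$ with $\mu(Z)\le D\mu'(\mathcal X)$ such that $\mu'(B)\le\mu(B)$ for every open or closed ball $B$ with center in $\bar Q\setminus Z$ and radius in $(0,s)$.*

*Proof.* For $h>0$, let $Z_h$ be the set of $z\in Q$ for which some $r_z\in(0,s)$ satisfies
$$\mu(\bar B(z,r_z+h))<\mu'(\bar B(z,r_z)).$$
Given a finite set $F\subset Z_h$, choose $F'\subset F$ so that the balls $\bar B(z,r_z)$, $z\in F'$, cover $F$ with multiplicity at most $D$. Then
$$\mu\Big(\bigcup_{z\in F}B(z,h)\Big)\le\sum_{z\in F'}\mu(\bar B(z,r_z+h))\le\sum_{z\in F'}\mu'(\bar B(z,r_z))\le D\mu'(\mathcal X).$$
Letting $F$ increase to a countable dense subset of $Z_h$ gives $\mu(\overline{Z_h})\le D\mu'(\mathcal X)$. These sets increase as $h\downarrow0$, so $Z=\bigcup_n\overline{Z_{1/n}}$ obeys the same bound.

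Suppose that $x\in\bar Q$ and $\mu(\bar B(x,r))<\mu'(\bar B(x,r))$ for some $r\in(0,s)$. For small $h=1/n$, we have $r+h<s$ and $\mu(\bar B(x,r+3h))<\mu'(\bar B(x,r))$. Every $z\in Q\cap B(x,h)$ then belongs to $Z_h$, with $r_z=r+h$. So $x\in Z$. This proves the claim for closed balls. Open balls are increasing unions of closed ones. ∎

Now fix $\alpha>0$. A finite union of finite dimensional sets is finite dimensional: add the multiplicities and take the smallest scale. So there is such a set $Q$ whose closure $K$ has mass at least $1-\alpha$. Let $p$ be small enough for (2). By (1), the weight $w_p^\circ(x,\cdot)$ is a convex combination of indicators of balls around $x$. Lemma D.1 therefore gives
$$\int w_p^\circ(x,y)\,\mu'(dy)\le\int w_p^\circ(x,y)\,\mu(dy)\qquad\text{for all }x\in K_p\setminus Z.\tag{3}$$

*Hub-freeness.* Take $\mu=\nu$, and let $\mu'$ put mass $\alpha/(Dk)$ at each entry of $a$. Then $\nu(Z)\le\alpha$, and (3) reads $\sum_iw_p^\circ(x,a_i)\le Dkp/\alpha$. For random ties, it follows that
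$$\int_{\mathcal X_0}R_p(x;a)\,\nu(dx)\le3\alpha+Dkp/\alpha,$$
which is at most $4\alpha$ when $kp$ is small.

*Cohesion.* Let $S\subset\mathcal X_0$ have mass at least $4\alpha$. Take $\mu=\nu(\cdot\cap S)$ and $\mu'=(\alpha/D)\nu$. Then $\nu(S\cap Z)\le\alpha$. On $(S\cap K_p)\setminus Z$, which has mass at least $\alpha$, inequality (3) reads $\int_Sw_p^\circ(x,y)\,\nu(dy)\ge\alpha p/D$. Hence $\Gamma_p(S)\ge\alpha^2p/D$. As $w_p\ge w_p^\circ$, this last bound holds under both conventions. ∎

### D.3 Finite-dimensional normed spaces

We use the cone argument of Stone (1977) and Devroye and Györfi (1985). Partition the unit sphere into $D$ Borel sets of diameter less than one, and let $\Lambda_1,\dots,\Lambda_D$ be the cones they generate, with the origin removed. If $u,v$ lie in the same cone and $\|v\|\le\|u\|$, then
$$\|u-v\|\le\big(\|u\|-\|v\|\big)+\|v\|\,\Big\|\frac u{\|u\|}-\frac v{\|v\|}\Big\|<\|u\|.\tag{4}$$
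The strictness of this inequality lets us handle arbitrary ties.

*Hub-freeness.* Fix $y\in\mathcal X$, and let $Z_i=\{x\in\mathcal X\cap(y+\Lambda_i):y\in\bar B_p(x)\}$. For each $x\in Z_i$, inequality (4) gives
$$\{z\in Z_i:\|z-y\|\le\|x-y\|\}\subset B(x,\|x-y\|)\subset B_p(x).$$
So the set on the left has mass at most $p$. A non-decreasing sequence of such sets exhausts $Z_i$, and hence $\nu(Z_i)\le p$. The set $\{y\}\cap\mathcal X_0$ is null. Summing over the cones and over the entries of $a$, we obtain $\int_{\mathcal X_0}R_p(x;a)\,\nu(dx)\le Dkp$ for every $a\in\mathcal X^k$, under both conventions.

*Cohesion.* By Section D.2, it suffices to show that $\mathcal X$ is finite dimensional in itself. Go through a finite family of closed balls in order of non-increasing radius, and keep a ball if no ball kept so far contains its center. The kept balls cover all the centers, and none of them contains the center of another. If a point $y$ lies in two kept balls, it is the center of neither, and by (4) their centers lie in different cones $y+\Lambda_i$. So no point is covered more than $D$ times. This completes the proof of Theorem 18. ∎
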